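# Quicksort versus Random Pairs for Complete and Coarse Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ranking $K$ items from the comparisons collected by Quicksort, when outcomes follow the Bradley–Terry–Luce model and scores are drawn from a bounded range. Katariya et al. (2018) used this design, stopped early at the cluster boundaries, as a baseline for coarse ranking, and saw little benefit over random pairs. We determine the Kendall tau error of the best ranking computable from its data, including the leading constant. With $m$ complete runs, its efficiency is $\frac12(1+\min\{1,\log m/\log K\})$. Quicksort can therefore be strictly worse than random pairs, by a factor approaching two in sample size. The proof identifies noisy Quicksort with Thompson sampling. The formula extends to early stopping, and shows that sorting small random batches recovers the lost half.

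## 1 Introduction

A popular way to rank items from noisy comparisons is to run Quicksort several times, discard the sorted lists, and fit a model to the recorded outcomes (Maystre and Grossglauser, 2017). Katariya et al. (2018) adapted this method to *coarse ranking*, where items need only be placed in ordered clusters, by ending the recursion once a subset lies inside one cluster. They argued that human ratings call for a model with many items in a bounded range of scores. In their experiments on such data, Quicksort and uniform sampling performed similarly.

This is puzzling, because Quicksort is supposed to find pairs of similar items, and those are the informative ones. Bounds on the errors in its sorted list do not explain it, since that list is discarded. We therefore ask:

> If its comparisons are used in the best possible way, is Quicksort better than choosing pairs at random?

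We make five contributions. First, we show that each item experiences Quicksort as Thompson sampling, so almost every comparison is almost maximally informative (Section 3). Second, we find the exact first-order error of the best decoder, for any growing number of clusters and for any number of runs in the high-noise regime (Theorem 2). Third, we compare it with the corresponding constant for random pairs, and find that Quicksort loses when scores are close and runs are few (Theorem 3 and Corollary 1). Fourth, we show that Quicksort on small batches is always better than random pairs (Corollary 1). Finally, we prove that early stopping never concentrates comparisons on the cluster boundaries, whatever the scores (Theorem 4).

### 1.1 Efficiency of a Design

Let the scores have density $f$, and let a design use $nK$ comparisons in expectation. A comparison gives each of its two items Fisher information at most $1/4$. If all of this were attained and shared evenly, each score would be estimated with variance $2/n$. Independent Gaussian errors of that variance invert a fraction $\sqrt{8/(\pi n)}\int f^2$ of the pairs, to first order.

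We say that the design has *efficiency* $\mathcal E$ if the smallest expected fraction of inverted pairs attainable from its data is

$$
(1+o(1))\sqrt{\frac{8}{\pi\,\mathcal E\,n}}\int f^2 . \tag{1}
$$

Halving the efficiency doubles the budget needed for a given error.

## 2 Related Work

### 2.1 Ranking from Pairwise Comparisons

The closest work is that of Maystre and Grossglauser (2017). They bound the displacement of Quicksort's output, and of a majority vote over outputs, when the range of scores grows linearly with $K$. They report that fitting the model to all outcomes works better, but their guarantees do not cover that method. They also remark that with coin-flip outcomes a run costs about $K\log_2K$ comparisons. Theorem 1 shows that this holds for every bounded range. Alonso et al. (2004) and Ailon (2008) likewise study the sorted list itself.

For comparisons on a random graph, Chen, Gao and Zhang (2022) obtain the minimax Kendall tau rate, up to constants in the high-noise regime. A comparison with Quicksort depends on exactly those constants. Chen, Chen and Li (2022) find asymptotically optimal sequential designs for a fixed number of well-separated items. Heckel et al. (2019) and Katariya et al. (2018) give nearly optimal algorithms for recovering clusters.

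Our use of effective resistance follows Hendrickx, Olshevsky and Saligrama (2019), who relate it to estimation error on a fixed graph. Here the graph depends on the outcomes, and we handle that dependence through the posterior. To our knowledge, the error of optimally decoded Quicksort has not been determined before.

### 2.2 Relation to Bandits

Thompson (1933) chooses actions by drawing from the posterior. Probabilistic bisection (Horstein, 1963) searches for a point by querying the posterior median. We show that Quicksort performs a search of the second kind by a rule of the first kind. Our lower bounds use standard two-point testing and change of measure (Kaufmann et al., 2016).

## 3 Motivation

This section is informal. The Appendix makes both of its observations precise.

**Quicksort chooses good pairs.** The items in one node of the recursion have had the same results against the same pivots. Their scores are therefore independent draws from the posterior given those results. The next pivot is one of these items, so it is a posterior sample. After $j$ levels it lies within about $j^{-1/2}$ of its opponents, and a comparison carries information close to $1/4$.

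**Quicksort shares the information badly.** Half of the information in each comparison concerns the pivot. This half is divided evenly among the $\log_2K$ dyadic node sizes. In $m$ runs, however, a typical item is the pivot only of nodes of size up to about $m$. Information from larger nodes goes to a vanishing fraction of the items, which hardly affects the number of inversions. For $m\le K$, a typical item thus takes part in $m(\log_2K+\log_2m)$ comparisons, although the average is $2m\log_2K$.

## 4 Setting

Let $f$ be a positive, log-concave, $C^2$ density on $[0,R]$, such as the uniform density. The scores $\theta_1,\dots,\theta_K$ are independent with density $f$. Given the scores, item $a$ beats item $b$ with probability $\sigma(\theta_a-\theta_b)$, independently in each comparison, where $\sigma(x)=1/(1+e^{-x})$.

A *decoder* maps the full record of a design to a ranking, and may use $f$. Its *error* is the expected fraction of pairs ranked contrary to their scores. We write $n$ for the expected number of comparisons divided by $K$. The density $f$ stays fixed in all limits, and constants $C$ depend only on $f$ and $R$. Unmarked logarithms are natural, and $\log^+=\max\{\log,0\}$.

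## 5 Algorithm

Algorithm 1 covers three designs. With $B=c=K$ it is repeated Quicksort. With $B=K$ and $c<K$ it is the early-stopped version of Katariya et al. (2018). With $B=c<K$ it sorts small batches.

**Algorithm 1.** Input: a number of runs $m$, a batch size $B$ dividing $K$, and a number of clusters $2\le c\le B$.

1. Independently in each run, partition the items uniformly at random into batches of size $B$.
2. Each batch is a *node* occupying positions $1,\dots,B$. These positions are cut into clusters at $\kappa_i=\lfloor iB/c\rfloor$.
3. While some node's positions meet two or more clusters, *split* it: compare a uniformly random pivot with every other item of the node, and arrange the node as winners, pivot, losers. The winners and the losers form two new nodes.
4. After all runs, rank the items by their posterior mean scores.

The baseline *random pairs* takes $K$ even and plays $2n$ independent, uniformly random perfect matchings.

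## 6 Analysis

Theorem 1 counts comparisons, Theorems 2 and 3 give the errors of the two designs, and Theorem 4 treats exact recovery of clusters. Proofs are in the Appendix.

### 6.1 Sample Complexity

**Theorem 1.** Algorithm 1 has $n=m\big(\log_2c+O(\sqrt{\log c})\big)$.

### 6.2 Ranking Error

**Theorem 2.** Take any sequence of parameters with $c\to\infty$ and $n=o(K^2)$, such that either $B=K$ or $m\ge32\log K$. Then Algorithm 1 has efficiency

$$
\mathcal E=\frac{1+\gamma}{2},\qquad \gamma=\frac{\log^+\big(c\,\min\{1,m/B\}\big)}{\log c}\in[0,1].
$$

That is, ranking by posterior means has error (1), and no decoder does better to first order.

The condition $n=o(K^2)$ is the high-noise regime, in which estimation errors exceed the typical gap between adjacent scores.

**Theorem 3.** Let $F(s)=\int\sigma'(s-u)f(u)\,du$. As $n,K\to\infty$, random pairs has efficiency

$$
\mathcal E_{\rm rand}=\left(\frac{\int f^2}{\int f^2\,(4F)^{-1/2}}\right)^2 .
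$$

Since $\operatorname{sech}^2(R/2)\le4F<1$, we obtain the following answer to our question.

**Corollary 1.** Under the conditions of Theorem 2:

1. Repeated Quicksort with $m=K^{o(1)}$ has efficiency $1/2$. So does early-stopped Quicksort with $m\le K/c$. Both are strictly worse than random pairs exactly when $\mathcal E_{\rm rand}>1/2$. The ratio of efficiencies tends to $2$ as $R\to0$.
2. With $B=c\to\infty$ and $m\ge\max\{B,32\log K\}$, the efficiency is $1$. This is strictly better than random pairs for every $f$.

### 6.3 Distribution-Dependent Lower Bound

The next result uses no prior and allows a fixed number of clusters.

**Theorem 4.** Fix scores $R\ge\theta_1>\dots>\theta_K\ge0$, take $B=K$, and let $\Delta=\min_{i<c}(\theta_{\kappa_i}-\theta_{\kappa_i+1})$. Consider a procedure that repeats runs of Algorithm 1, decides after each run whether to stop, and then applies any decoder. Suppose that for every assignment of these scores to the items, it stops almost surely and returns the true clusters with probability at least $1-\delta$, where $\delta\le0.15$. Then its number of comparisons $\tau$ satisfies

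$$
\mathbb E\tau\ge\frac{K}{C_R\,\Delta^2}\log\frac1{2.4\delta},
$$

where $C_R$ depends only on $R$.

### 6.4 Remarks

- For scores equally spaced over $[0,R]$, Theorem 4 gives $\Omega(K^3\log(1/\delta))$ comparisons in expectation. The bound of Katariya et al. (2018) for LUCBRank is $O(cK^2\log(K/\delta))$ with probability $1-\delta$. This is the kind of separation seen in their experiments.
- Quicksort's own output puts $a$ above $b$ with probability $\sigma(\theta_a-\theta_b)$ (Ailon, 2008), so its error is constant. By Theorem 2, the record of that same single run yields error $(4+o(1))\int f^2/\sqrt{\pi\log_2K}$. This is so even though every recorded outcome agrees with the output.
- When $B=K$, at most a fraction $2/c$ of the pairs lie inside a true cluster. If $c^2/n\to\infty$, Theorem 2 therefore also holds when only inter-cluster inversions are counted.

## 7 Examples

For uniform scores, $F(s)=(\sigma(s)-\sigma(s-R))/R$. Its extreme values give

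$$
\tfrac2R\tanh\tfrac R2\le\mathcal E_{\rm rand}\le\tfrac4R\tanh\tfrac R4 .
$$

Hence Quicksort with $K^{o(1)}$ runs is worse than random pairs for $R\le3.8$ and better for $R\ge8$. Numerical integration places the crossing near $R=6$:

| $R$ | 1 | 2 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| $\mathcal E_{\rm rand}$ | 0.96 | 0.87 | 0.65 | 0.50 | 0.34 |

At $R=4$, roughly the range of the street view scores of Katariya et al., Quicksort needs about $K^{0.31}$ runs to draw level. These are limiting constants. Our error terms decay only as powers of $1/\log c$, so we make no numerical prediction for their experiments with $K=100$.

## 8 Conclusion

Under high noise, Quicksort selects nearly ideal pairs but gives up to half of the information to a few pivots. The balance of these effects decides whether it beats random pairs, and small batches remove the loss.

Two questions remain open. We have not found the leading constant for a fixed number of clusters. Also, our lower bound covers maximum likelihood, but our matching decoder uses $f$, and we do not know whether that is necessary.

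## 9 Appendix

Throughout, put

$$
\lambda=\sigma'(R),\quad q=\sigma(-R),\quad \rho=1-q,\quad L=\log_2c,\quad g=\lceil B/c\rceil,\quad d=(1+\gamma)mL,\quad v=4/d .
$$

A node with more than $g$ items is always split. A node with at most $g$ items crosses at most one boundary. We write $\Phi$ for the standard normal distribution function, and use four published results.

- **Variance bound** (Brascamp and Lieb, 1976). If $\pi\propto e^{-V}$ on a box and $\nabla^2V(\theta)\succeq A(\theta)\succ0$, then $\operatorname{Var}_\pi\langle h,\theta\rangle\le\mathbb E_\pi[h^\top A^{-1}h]$.
- **Martingale CLT** (Hall and Heyde, 1980, Corollary 3.1). If a martingale array has increments bounded by constants tending to $0$, and its total conditional variance tends to $1$ in probability, then its sums converge in law to $N(0,1)$.
- **Matrix Chernoff bound** (Tropp, 2012). Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $1$, whose expectation has least eigenvalue $\mu$. The sum has least eigenvalue at most $\mu/2$ with probability at most $ke^{-\mu/8}$.
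- **Change of measure** (Kaufmann et al., 2016, Lemma 1). Suppose an event determined at a stopping time has probability at least $1-\delta$ in one bandit model and at most $\delta\le0.15$ in another. Then $\sum_e\mathbb E[N_e]\,\mathrm{KL}_e\ge\log(1/(2.4\delta))$. Here $N_e$ counts the pulls of arm $e$ in the first model, and $\mathrm{KL}_e$ is that arm's divergence from the first model to the second.

### 9.1 One Run with Arbitrary Scores

Fix any scores in $[0,R]$, one run, and an item $a$. Let $X_0>X_1>\cdots$ be the numbers of other items in the successive split nodes containing $a$. Let $H$ be the number of comparisons of $a$ in which it is not the pivot. We will use

$$
\mathbb E\frac1{1+\mathrm{Bin}(x-1,p)}=\frac{1-(1-p)^x}{xp}\le\frac1{xp}. \tag{2}
$$

**Lemma 1.** With constants $C$ and $\alpha>0$ depending only on $R$:

1. For each $i$, the number of $j$ with $2^i\le X_j<2^{i+1}$ has second moment at most $C$.
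2. The number of $j$ with $X_j<g$ has mean at most $C$.
3. The expected number of comparisons involving $a$ is at most $CL$.
4. $\mathbb P(H<\alpha L)\le Cc^{-1/2}$.

*Proof.* (1) Given the pivot and the outcome for $a$, each remaining item joins $a$ independently with a probability in $[q,\rho]$. Setting $X_j=0$ after the last split, we get $\mathbb E[X_{j+k}\mid\text{past}]\le\rho^kX_j$. So the sequence stays in a dyadic interval for $k$ further steps with probability at most $2\rho^k$.

(2) Such a node crosses a single boundary, say after its $k$th position. Suppose $a$ is not the pivot, and $w$ other items win. If $a$ wins, its next node is split only if $k\le w$. If $a$ loses, its next node is split only if $k\ge w+2$. At most one outcome continues the sequence, so it continues with probability at most $\rho$.

(3) At a node with $X$ other items, $a$ has $2X/(X+1)\le2$ comparisons in expectation. By parts 1 and 2, it belongs to $O(L)$ split nodes in expectation.

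(4) Let $V_j$ be the reciprocal size of the node containing $a$ after $j$ non-pivot comparisons, with $V_j=0$ if $H<j$. By (2), $\mathbb EV_j\le(2/q)^j/B$. If $H=j$, then this node has at most $g$ items or $a$ is its pivot. Hence $\mathbb P(H=j)\le g\,\mathbb EV_j\le2(2/q)^j/c$. Sum over $j<\alpha L$, where $(2/q)^{\alpha}=\sqrt2$. ∎

Summing part 1 over dyadic intervals gives, for $y\ge1$,

$$
\begin{gathered}
\mathbb E\Big(\sum_jX_j^{-1/2}\Big)^2\le C,\qquad \mathbb E\sum_j\frac{\log(X_j+2)}{X_j}\le C,\\
\mathbb E\sum_{j:X_j\ge y}\frac1{X_j}\le\frac Cy,\qquad \mathbb E\sum_{j:X_j\le y}X_j\le Cy .
\end{gathered} \tag{3}
$$

In the same way, from a node with $x$ other items, the expected number of further split nodes containing $a$ is at most $C\log(x+2)$.

### 9.2 Thompson Sampling

In this subsection and the next, we condition on $\theta_a=s$ and $\theta_b=t$ for two items $a,b$. All bounds are uniform in $s,t$. Call the remaining items *generic*.

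Define an auxiliary chain that follows $a$ through Quicksort on its batch, with $b$ removed, with generic pivots only, and with no early stopping. At step $j$, let $Y_j$ be the number of generic items in the node, $P_j$ the pivot's score, and $\varepsilon_j=\pm1$ the outcome for $a$. Thus $Y_0\in\{B-2,B-1\}$. Put

$$
\ell_j(u)=\sum_{i<j}\log\sigma(\varepsilon_i(u-P_i)),\qquad \mu_j\propto fe^{\ell_j},\qquad r_j=\int\sigma(\varepsilon_j(u-P_j))\,\mu_j(du).
$$

Once no generic item remains, continue $(P_j,\varepsilon_j)$ by drawing $P_j$ from $\mu_j$.

**Lemma 2.** Given the earlier pivot scores, outcomes for $a$, and counts, the $Y_j$ generic scores are independent with law $\mu_j$. In particular $P_j\sim\mu_j$. Given also $(P_j,\varepsilon_j)$, we have $Y_{j+1}\sim\mathrm{Bin}(Y_j-1,r_j)$ when $Y_j\ge1$. Moreover, $M_j=\int(u-s)^2\mu_j(du)$ satisfies

$$
\mathbb EM_j\le\frac C{j+1},\qquad \mathbb E\log^2(2r_j)\le\frac C{j+1}.
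$$

*Proof.* The pivot is chosen without regard to scores. Each other generic item, of score $u$, is then retained independently with probability $\sigma(\varepsilon_j(u-P_j))$. The distributional claims follow by induction and Bayes' rule.

For $j\ge1$, let $\tilde\mu\propto e^{\ell_j}$ on $[0,R]$ and $\tilde M=\int(u-s)^2d\tilde\mu$. Then $M_j\le C\tilde M$. Integration by parts gives $\int(u-s)\ell_j'(u)\,d\tilde\mu\ge-1$, because both boundary terms are nonnegative. Since $\ell_j''\le-\lambda j$,

$$
\lambda j\tilde M\le\int(u-s)\big(\ell_j'(s)-\ell_j'(u)\big)d\tilde\mu\le|\ell_j'(s)|\sqrt{\tilde M}+1 .
$$

Thus $\tilde M\le\ell_j'(s)^2/(\lambda j)^2+2/(\lambda j)$. The sum $\ell_j'(s)=\sum_{i<j}(\mathbf 1\{\varepsilon_i=1\}-\sigma(s-P_i))$ is a martingale with second moment at most $j/4$. This proves the first bound. The second follows from $r_j\in[q,\rho]$ and $|2r_j-1|\le\int|u-P_j|\,\mu_j(du)$. ∎

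**Lemma 3.** In one actual run, let $J(y)$ count the split nodes containing $a$ and at least $y$ generic items. Let $W$ be the sum of $(\theta_a-\theta_o)^2$ over the opponents $o$ of $a$. For all $y\ge0$,

$$
\mathbb E\Big|J(y)-\log_2^+\frac B{\max\{y,g\}}\Big|\le C\sqrt L,\qquad \mathbb EW\le C\sqrt L .
$$

*Proof.* We first treat the chain. The proof of Lemma 1(1) applies to it, so its positive counts satisfy (3). For $y\ge g$, let $T=T_y=\min\{j:Y_j<y\}$. Markov's inequality gives $\mathbb P(T>j)\le c\rho^j$. We claim that

$$
\mathbb E|T_y-\log_2^+(B/y)|\le C\sqrt L . \tag{4}
$$

This is immediate if $y>Y_0$. Otherwise, with $z_j=(Y_{j+1}+1)/(r_j(Y_j+1))$,

$$
T\log2=\log\frac{Y_0+1}{y}+\log\frac y{Y_T+1}+\sum_{j<T}\log z_j+\sum_{j<T}\log(2r_j).
$$

We bound the last three terms.

- The second term is at most $\log2+y/(Y_T+1)$ in absolute value. By (2) and (3), $\mathbb E[y/(Y_T+1)]\le(y/q)\,\mathbb E\sum_{j<T}1/Y_j\le C$.
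- Conditionally on $Y_j$ and $r_j$, we have $\mathbb E(z_j-1)^2\le C/Y_j$ and $\mathbb Ez_j^{-1}\le2$. Since $|\log z|\le|z-1|/\sqrt z$, it follows that $\mathbb E|\log z_j|\le CY_j^{-1/2}$. By (3), the third term has mean absolute value at most $C$.
- By Lemma 2 and Cauchy–Schwarz, the fourth term has mean absolute value at most $C\sum_j\sqrt{\min\{1,c\rho^j\}/(j+1)}\le C\sqrt L$.

This proves (4).

Now couple the actual run to the chain until time $T_g$, or until the run picks $a$ or $b$ as the pivot of the node containing $a$. All nodes before $T_g$ are split. Separation at step $j$ has probability at most $2/Y_j$, and this probability does not depend on the generic scores in the node.

After such a separation, each process has $O(\log(Y_j+2))$ further splits in expectation. By (3), these contribute $O(1)$ in total. If the coupling lasts until $T_g$, the run has $O(1)$ further splits involving $a$ in expectation, by Lemma 1(2). Therefore $\mathbb E|J(y)-T_{\max\{y,g\}}|\le C$, and (4) gives the first claim.

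At a coupled step, a generic pivot contributes at most $M_j$ to the conditional mean of $W$. The possibility that $a$ is the pivot contributes at most $Y_jM_j/(Y_j+1)$ from generic opponents. All other comparisons of $a$ number $O(1)$ in expectation. Hence

$$
\mathbb EW\le C+C\sum_j\min\{(j+1)^{-1},c\rho^j\}\le C\sqrt L.\qquad∎
$$

**Proof of Theorem 1.** Each comparison has exactly one non-pivot, so $n=m\,\mathbb EH$. Also $|H-J(0)|\le1$ and $|\log_2(B/g)-L|\le1$. Apply Lemma 3. ∎

### 9.3 Many Runs

From here through Section 9.5, assume the conditions of Theorem 2. Over all runs, let $N_a$ count the comparisons of $a$. Summing over these comparisons, with opponent $o$, put

$$
Z_a=\sum\big(\mathbf 1\{a\text{ wins}\}-\sigma(\theta_a-\theta_o)\big),\quad I_a=\sum\sigma'(\theta_a-\theta_o),\quad W_a=\sum(\theta_a-\theta_o)^2 .
$$

The random choices of the design do not depend on $\theta$, given the past outcomes. So the likelihood is proportional to $e^{\ell(\theta)}$, where $\ell=\sum\log\sigma(\theta_{\rm winner}-\theta_{\rm loser})$. Note that $Z_a=\partial_a\ell$ and $I_a=-\partial_a^2\ell$.

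**Lemma 4.** Conditionally on $(\theta_a,\theta_b)=(s,t)$, along any sequence of values $(s,t)$, we have $N_a/d\to1$ and $vI_a\to1$ in probability. Moreover, $\sqrt v(Z_a-Z_b)\to N(0,2)$ in law.

*Proof.* Set $y=mL$, and call a node *light* if it has fewer than $y$ generic items. Let $N'$ count the comparisons of $a$, omitting those made as the pivot of a node that is not light. By (3), $\mathbb P(N'\ne N_a)\le Cm/y\to0$.

Condition on all scores and on the past. A split node containing $a$ and $X$ other items adds to $N'$ an amount with

$$
\text{mean }\ \frac X{X+1}\big(1+\mathbf 1\{\text{light}\}\big),\qquad \text{variance at most }\ X\mathbf 1\{X\le2y\}+\frac1X .
$$

By (3), $N'$ differs from the sum of these means by a martingale with second moment at most $Cmy=Cm^2L$.

Within one run, the means sum to $2J(0)-J(y)+O(\sum_j1/X_j)$. We have $\gamma L=L-\log_2^+\min\{B/m,c\}$, and replacing $m$ by $y$ changes this by at most $\log_2L$. Lemma 3 and the triangle inequality over runs now give

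$$
\mathbb E|N'-d|\le Cm\sqrt L=o(d).
$$

Thus $N_a/d\to1$. Since $0\le1-4\sigma'(x)\le x^2/4$, we have $0\le N_a-4I_a\le W_a/4$. Lemma 3 gives $\mathbb EW_a=o(d)$, so $vI_a\to1$. The same holds for $b$.

Finally, $Z_a-Z_b$ is a martingale with increments bounded by $2$. Items $a$ and $b$ meet at most once per run, so its total conditional variance is $I_a+I_b+O(m)$. As $vm\to0$, the martingale CLT applies. ∎

### 9.4 The Posterior Mean

Let $\bar\theta$ be the average score, and put $e_a=\mathbb E[\theta_a-\bar\theta\mid\text{data}]-(\theta_a-\bar\theta)$.

**Lemma 5.** $\mathbb Ee_a^2\le(1+o(1))v$.

*Proof.* **Reduction to a resistance.** The negative Hessian of $\ell$ is the quadratic form

$$
Q(x)=\sum_{\text{comparisons }(i,j)}\sigma'(\theta_i-\theta_j)(x_i-x_j)^2 .
$$

The first pivot of a batch meets every other item in it. Hence $Q(x)\ge\lambda\sum_{k\le m}\|\Pi_kx\|^2$, where the projection $\Pi_k$ subtracts the batch means of run $k$.

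Let $\mathcal F$ be the event that $\sum_k\Pi_k\succeq(m/4)I$ on vectors of sum zero. If $B=K$, it always holds. Otherwise, symmetry and taking the trace give $\mathbb E\Pi_k=\frac{K-K/B}{K-1}I\succeq I/2$ on that space. The matrix Chernoff bound then yields

$$
\mathbb P(\mathcal F^c)\le Ke^{-m/16}\le e^{-m/32}=o(v),
$$

using $m\ge32\log K$ and $d\le m^2$. Since $e_a$ is bounded, we may disregard $\mathcal F^c$.

On $\mathcal F$, define

$$
\mathcal R=\max\Big\{x_a^2:\ \sum_ix_i=0,\ Q(x)\le1\Big\}.
$$

The posterior is proportional to $e^\ell\prod_if(\theta_i)$, and $f$ is log-concave. Add $\epsilon\|\theta\|^2/2$ to its potential, apply the variance bound to $\theta_a-\bar\theta$, and let $\epsilon\to0$. This gives

$$
\mathbb E[e_a^2\mid\text{data}]\le\mathbb E[\mathcal R\mid\text{data}].
$$

Every feasible $x$ has $\|x\|\le C/\sqrt m$. In particular, $\mathcal R\le C/m$.

**Bounding the resistance.** Let $U=\sum X^{-1/2}$, over all split nodes containing $a$ in all runs. Let $U'=\sum X^{1/2}$, over the nodes where $a$ is the pivot. By (3), $\mathbb EU^2\le Cm^2$ and $\mathbb EU'\le\mathbb EU\le Cm$.

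Let $S$ consist either of all comparisons of $a$, or of its non-pivot comparisons. For feasible $x$,

$$
|S|\,x_a=\sum_S(x_a-x_o)+\sum_Sx_o .
$$

By Cauchy–Schwarz, the first sum has absolute value at most $\big(\sum_S1/\sigma'(\theta_a-\theta_o)\big)^{1/2}$.

For the second sum, suppose first that $o$ is the pivot of a node with $X$ other items. Let $Q_o$ be the part of $Q(x)$ due to that split. Averaging $x_o=(x_o-x_i)+x_i$ over those $X$ items gives

$$
|x_o|\le\sqrt{Q_o/(\lambda X)}+\|x\|/\sqrt X .
$$

The terms $Q_o$ sum to at most $1$, so these opponents contribute at most $\sqrt{U/\lambda}+U\|x\|$. Opponents met while $a$ is the pivot contribute at most $U'\|x\|$. Using $2\sqrt U\le(m+U)/\sqrt m$, we obtain

$$
|S|\sqrt{\mathcal R}\le\Big(\sum_S\frac1{\sigma'(\theta_a-\theta_o)}\Big)^{1/2}+\frac{C(m+U+U')}{\sqrt m}. \tag{5}
$$

The term $U'$ can be dropped when $S$ consists of the non-pivot comparisons.

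**Taking expectations.** Let $G$ be the event that $\mathcal F$ holds, $|N_a/d-1|\le\eta_K$, and $U+U'\le mL^{1/4}$. It is determined by the data. By Lemma 4 and Markov's inequality, $\mathbb P(G)\to1$ if $\eta_K\to0$ slowly enough.

On $G$, apply (5) to all comparisons of $a$, using $1/\sigma'(x)\le4+Cx^2$ for $|x|\le R$. This gives

$$
N_a\sqrt{\mathcal R}\le(4N_a+CW_a)^{1/2}+o(\sqrt d).
$$

Since $\mathbb EW_a=o(d)$, we get $\mathbb E[\mathcal R\mathbf 1_G]\le(4+o(1))/d$.

On $\mathcal F\setminus G$, use the non-pivot comparisons. If there are at least $\alpha mL/2$ of them, (5) gives $\mathcal R\le C/d+C(m+U)^2/(md^2)$. This case contributes at most $C\,\mathbb P(G^c)/d+Cm/d^2=o(v)$.

Otherwise, at least half of the runs have $H<\alpha L$. By Lemma 1(4) and Markov's inequality, this has probability at most $Cc^{-1/2}$. This case contributes at most $Cc^{-1/2}/m=o(v)$. ∎

The next lemma is a posterior version of the classical equality case of the Cramér–Rao inequality.

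**Lemma 6.** $(e_a-vZ_a)/\sqrt v\to0$ in probability.

*Proof.* Let $w=w(\theta_a)$ be smooth and compactly supported in $(0,R)$, with $0\le w\le1$. Write $\mathbb E'$ for the posterior expectation. Integration by parts in $\theta_a$ gives

$$
\mathbb E'[we_aZ_a]=\big(1-\tfrac1K\big)\mathbb E'w-\mathbb E'\Big[e_a\frac{(wf)'}f\Big],\qquad
\mathbb E'[wZ_a^2]=\mathbb E'[wI_a]+\mathbb E'\Big[\frac{(wf)''}f\Big].
$$

On the event $G$ above, $vI_a\le N_a/d\le1+o(1)$. Expanding the square and using Lemma 5,

$$
\mathbb E\big[\mathbf 1_G\,w\,(e_a-vZ_a)^2\big]\le v\big(1-2\mathbb Ew+\mathbb Ew+o(1)\big).
$$

So for every $\eta>0$,

$$
\limsup\,\mathbb P(|e_a-vZ_a|>\eta\sqrt v)\le\mathbb P(w<1)+(1-\mathbb Ew)/\eta^2 .
$$

The right side is arbitrarily small for a suitable $w$. ∎

### 9.5 Proof of Theorem 2

By Theorem 1, expression (1) equals $(1+o(1))\frac2{\sqrt\pi}\sqrt v\int f^2$. We will use $\int_{\mathbb R}\Phi(-|x|/\sqrt2)\,dx=2/\sqrt\pi$.

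**Lower bound.** Fix $a\ne b$. Let $\theta'$ be $\theta$ with $\theta_a$ and $\theta_b$ exchanged, and let $\Lambda=\ell(\theta')-\ell(\theta)$. The two vectors have the same prior density and order $a,b$ oppositely. Any decoder therefore misorders this pair with probability at least $\frac12\mathbb E\min\{1,e^\Lambda\}$.

Condition on $\theta_a=s$ and $\theta_b=s-x\sqrt v$, for fixed $s\in(0,R)$ and $x$. The third derivative of $\log\sigma$ is bounded, so

$$
\Lambda=-x\sqrt v(Z_a-Z_b)-\tfrac12x^2v(I_a+I_b)+O\big(vm+v^{3/2}(N_a+N_b)\big).
$$

By Lemma 4, $\Lambda\to N(-x^2,2x^2)$ in law. Hence the conditional value of $\frac12\mathbb E\min\{1,e^\Lambda\}$ tends to $\Phi(-|x|/\sqrt2)$. The pair $(s,x)$ has density $\sqrt v\,f(s)f(s-x\sqrt v)$, so Fatou's lemma gives the lower bound.

**Upper bound.** Let $\nu_a(h)$ be the fraction of the other items with scores within $h$ of $\theta_a$. Set $h_i=2^i\sqrt v$ and

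$$
\xi_a=2\sum_{i\ge0}h_i^{-1}\big|\nu_a(h_i)-\mathbb E[\nu_a(h_i)\mid\theta_a]\big| .
$$

Then $\nu_a(h)\le h(C+\xi_a)$ for all $h\ge\sqrt v$. The binomial variance gives $\|\xi_a\|_2\le C(K\sqrt v)^{-1/2}$, which tends to $0$ because $n=o(K^2)$.

Put $D=\theta_a-\theta_b$. The posterior means differ by $D+e_a-e_b$. Fix $A\ge1$ and $\eta>0$. If the pair is misordered or tied, then one of the following holds, possibly with $a$ and $b$ exchanged in the first two cases:

1. $A\sqrt v<|D|\le2|e_a|$.
2. $|D|\le A\sqrt v$ and $|e_a-vZ_a|>\eta\sqrt v$.
3. $|D|\le A\sqrt v$ and $|D|+\operatorname{sign}(D)\,v(Z_a-Z_b)\le2\eta\sqrt v$.

The items other than $a$ are exchangeable, so we may average over $b$ in the first two cases. By Lemma 5, case 1 has probability at most

$$
\mathbb E\big[2|e_a|(C+\xi_a)\mathbf 1\{2|e_a|>A\sqrt v\}\big]\le(C/A+o(1))\sqrt v .
$$

By Lemma 6, case 2 has probability at most

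$$
A\sqrt v\,\mathbb E\big[(C+\xi_a)\mathbf 1\{|e_a-vZ_a|>\eta\sqrt v\}\big]=o(\sqrt v).
$$

By Lemma 4 and bounded convergence, case 3 has probability

$$
(1+o(1))\sqrt v\int f^2\int_{-A}^A\Phi\big((2\eta-|x|)/\sqrt2\big)\,dx .
$$

Let $\eta\to0$ and then $A\to\infty$. ∎

### 9.6 Proof of Theorem 3

Condition on $\theta_a=s$ and $\theta_b=s-x/\sqrt n$. By the law of large numbers, $I_a/(2n)$ and $I_b/(2n)$ tend to $F(s)$ in probability. The two items meet $2n/(K-1)=o(n)$ times in expectation. The martingale CLT and the exchange argument of Section 9.5 then give $\Lambda\to N(-2F(s)x^2,4F(s)x^2)$. So every decoder has error at least

$$
\frac{1+o(1)}{\sqrt n}\iint f(s)^2\,\Phi\big(-|x|\sqrt{F(s)}\big)\,dx\,ds=(1+o(1))\sqrt{\frac8{\pi n}}\int f^2(4F)^{-1/2}. \tag{6}
$$

To attain (6), let $\beta(s)=\int\sigma(s-u)f(u)\,du$, so that $\beta'\ge\lambda$. Take each item's win rate in the first $\lceil\sqrt n\rceil$ rounds, clip it to $[\beta(0),\beta(R)]$, and apply $\beta^{-1}$. The resulting estimates satisfy $\mathbb E|\check\theta_j-\theta_j|\to0$ uniformly in $j$, also under our conditioning.

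In each later round, an item $a$ with opponent $o$ receives the credit

$$
\zeta_a=\mathbf 1\{a\text{ wins}\}-\sigma(\check\theta_a-\check\theta_o)+\frac1{K-1}\sum_{j\ne a}\sigma(\check\theta_a-\check\theta_j).
$$

Rank the items by total credit.

Given all scores and the initial rounds, the differences $\zeta_a-\zeta_b$ are bounded, independent and identically distributed across rounds. Their mean is the difference of the two Borda scores. Its ratio to $\theta_a-\theta_b$ is at least $\lambda$, and tends to $F(s)$ in probability.

Up to a constant and a term vanishing in mean square, $\zeta_a$ equals $\mathbf 1\{a\text{ wins}\}-\sigma(\theta_a-\theta_o)$. Also, $a$ and $b$ are matched with probability $1/(K-1)$. So the variance of $\zeta_a-\zeta_b$ tends to $2F(s)$ in probability.

By the Berry–Esseen theorem, the probability of misordering the pair tends to $\Phi(-|x|\sqrt{F(s)})$. By Hoeffding's inequality, it is at most $e^{-x^2/C}$. Dominated convergence shows that the error is (6). ∎

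### 9.7 Proof of Theorem 4

One run makes at least $KL/C_R$ comparisons in expectation. For large $c$ this follows from Lemma 1(4), and for bounded $c$ the first split suffices. By Lemma 1(3), each item takes part in at most $C_RL$ of them in expectation.

We may assume $\mathbb E\tau<\infty$. The runs are independent and identically distributed, so Wald's identity gives $\mathbb EN_a\le C_R\,\mathbb E\tau/K$ for every item, after enlarging $C_R$.

Exchange the scores of the two items $a,b$ that attain $\Delta$. This changes the true clusters. It affects only comparisons involving $a$ or $b$, and changes their log-odds by at most $2\Delta$. Since $\sigma'\le1/4$, each such comparison has divergence at most $\Delta^2/2$. Change of measure, with pairs of items as arms, gives

$$
\log\frac1{2.4\delta}\le\frac{\Delta^2}2\,\mathbb E[N_a+N_b]\le\frac{C_R\Delta^2}K\,\mathbb E\tau .\qquad∎
$$
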